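\documentclass[10pt,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Fluctuations in the active Dyson Brownian motion beyond weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The active Dyson Brownian motion consists of $N$ run-and-tumble particles with logarithmic
repulsion in a harmonic trap. Touzo, Le Doussal and Schehr computed its stationary position
correlations, without thermal noise, by linearizing in the dimensionless speed $v$. Their criterion
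of validity is $v\ll1$ in the bulk and $v\ll N^{-1/3}$ at the edge. We study the nonlinear model
rigorously. For any fixed tumbling rate, we prove that the bulk scaling form holds as $N\to\infty$
if and only if $v^2/N\to0$, and that the bulk displacements are then jointly Gaussian. The same
condition is necessary and sufficient for the semi-circle law. At the edge, for vanishing tumbling
rate and all $v\gg N^{-1/3}$, we show that the Airy scaling form is replaced by a different law.
For fixed $i$, the $i$-th particle is asymptotically at $\sqrt{4+v^2s_i^2}$, outside the support
$[-2,2]$, where $s_i$ is the $i$-th slope of the concave majorant of a simple random walk.
\end{abstract}

\maketitle

\section{Introduction}

Interacting active particles reach stationary states which are not Gibbs measures, and their
fluctuations are usually accessible only by perturbation theory. In one dimension the difficulty is
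greatest when particles cannot cross. Persistent particles then jam against each other, and a theory
based on small deformations loses its justification. The purpose of this paper is to go past this
point for the active Dyson Brownian motion (DBM).

This model was introduced by Touzo, Le Doussal and Schehr \cite{TLS1}, who gave numerical evidence
that its density is a semi-circle over a wide range of parameters, with small ``wings'' outside the
support. In \cite{TLS2} they linearized the dynamics and obtained the covariance of the positions,
in the bulk and at the edge, for a vanishing tumbling rate. They extended this calculation to all
tumbling rates in \cite{TLS3}; see also \cite{Thesis}. These are weak noise results. The
hydrodynamic approach through the Dean--Kawasaki equation fails for this model \cite{TLS1}, and its
recent developments assume that particles can cross \cite{TLS4}. We know of no previous proof of the
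semi-circle law, or of the scaling forms, for the nonlinear dynamics.

Let us now define the model (model II of \cite{TLS1}, without thermal noise). The positions
$x_1>\dots>x_N$ evolve as
\be\label{model}
\dot x_i=-\lambda x_i+\frac{2g}{N}\sum_{j\ne i}\frac1{x_i-x_j}+v_0\sigma_i(t),
\ee
where the $\sigma_i(t)=\pm1$ are independent, symmetric, stationary telegraphic noises which flip at
rate $\gamma$. We choose units in which $\lambda=g=1$. The parameters are then $\gamma$, measured in
units of $\lambda$, and
\be
v=\frac{v_0}{\sqrt{g\lambda}}>0,\qquad\text{or equivalently}\qquad \eps=\frac{v}{\sqrt N}.
\ee
The speed $v$ may depend on $N$. We always work in the stationary state, constructed in
Appendix~\ref{app:basic}, and $\av{\cdot}$ denotes the expectation. For $\gamma=0$ this state is the
fixed point of \eqref{model} with frozen random signs, which is the case called $\gamma=0^+$ in
\cite{TLS2}.

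Without noise the particles rest at $\xi_i=\sqrt{2/N}\,y_i$, where $y_1>\dots>y_N$ are the zeros of
the Hermite polynomial $H_N$. The density of the $\xi_i$ tends to the semi-circle
$\sqrt{4-x^2}/(2\pi)$. We study the displacements $u_i=x_i-\xi_i$, and compare them with the
solution of the linearized dynamics,
\be\label{w}
w(t)=v\int_{-\infty}^te^{-(t-s)\cH}\sigma(s)\,ds,\qquad
(\cH\phi)_i=\phi_i+\frac2N\sum_{j\ne i}\frac{\phi_i-\phi_j}{(\xi_i-\xi_j)^2}.
\ee

\section{Main results}

We first state the results and discuss them. They are proved in
Sections~\ref{sec:finite}--\ref{sec:edge}.

\medskip\noindent{\bf Bulk.}
The typical size of $w_i$ in the bulk is $\eps$. Our first result shows that the error made by
linearizing is smaller, particle by particle, as soon as $\eps$ is small.

\begin{theorem}\label{th:lin}
Let $0<\kappa<1/2$. There are $C,\eps_0>0$, depending only on $\kappa$, such that for all $N$, all
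$\gamma\ge0$, all $\eps\le\eps_0$ and all labels $\kappa N\le i\le(1-\kappa)N$,
\be\label{main}
\av{(u_i-w_i)^2}\le C\,\eps^{2+1/11}.
\ee
\end{theorem}

The bulk scaling function of the linearized theory \cite{TLS2,TLS3} is
\be\label{Cb}
\mathcal C_b^\gamma(x,y,t)=\sum_{k\ge1}c_k(t)\,U_{k-1}(x)U_{k-1}(y),\qquad
c_k(t)=\frac{ke^{-2\gamma|t|}-2\gamma e^{-k|t|}}{k(k^2-4\gamma^2)}.
\ee
Here the $U_k$ are the Chebyshev polynomials of the second kind, and $c_k$ is defined by continuity
if $k=2\gamma$. For $\gamma=0$ and $0<\theta\le\theta'<\pi$ one has \cite{TLS2}
\be\label{bridge}
\mathcal C_b^0(\cos\theta,\cos\theta',t)=\frac{\theta(\pi-\theta')}{2\sin\theta\sin\theta'}.
\ee
Our second result gives the exact range of validity of this scaling form.

\begin{theorem}\label{th:range}
Fix $\gamma\ge0$, and let $N\to\infty$ with $v=v_N>0$ arbitrary. The following are equivalent.
\begin{enumerate}
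\item[(i)] $v^2/N\to0$.
\item[(ii)] The measure $\frac1N\sum_i\delta_{x_i}$ converges weakly, in probability, to the
semi-circle law.
\item[(iii)] For every $t$, and all sequences of labels with $\xi_i/2\to x\in(-1,1)$ and
$\xi_j/2\to y\in(-1,1)$,
\be
\frac N{v^2}\av{u_i(t)u_j(0)}\longrightarrow\mathcal C_b^\gamma(x,y,t).
\ee
\end{enumerate}
When they hold, any finite family of such variables $u_i(t)/\eps$ converges in law to the centered
Gaussian vector with covariance \eqref{Cb}.
\end{theorem}

\medskip\noindent{\bf Edge.}
Let $\gamma=0$, and use one infinite sequence of signs for all $N$. Set
$S_k=\sigma_1+\dots+\sigma_k$, and let $s_i$ be the slope on $[i-1,i]$ of the least concave majorant
of $(S_k)_{k\ge0}$. Almost surely $1\ge s_1\ge s_2\ge\dots$, and every $s_i$ is positive because
$\sup_kS_k=\infty$. Define
\be
d_i=\sqrt{4+v^2s_i^2}-2.
\ee

\begin{theorem}\label{th:edge}
Let $\gamma=0$, $N\to\infty$ and $Nv^3\to\infty$. For each fixed $i$,
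\be\label{edge}
\frac{u_i-d_i}{\min(v,v^2)}\longrightarrow0
\ee
almost surely and in $L^k$ for every $k<\infty$. In particular
$\av{u_iu_j}/\av{d_id_j}\to1$ for fixed $i,j$.
\end{theorem}

The law of the slopes is classical. For $a>0$, the number $\nu(a)$ of slopes larger than $a$ is the
first time at which $S_k-ak$ attains its maximum. The Sparre Andersen--Spitzer formula
\cite{Spitzer} gives
\be
\av{\theta^{\nu(a)}}=\exp\Big(\sum_{k\ge1}\frac{\theta^k-1}{k}\,\mathbb P(S_k>ak)\Big),
\qquad0\le\theta\le1.
\ee
For instance, at fixed $v$, the rightmost particle converges to $\sqrt{4+v^2}$ with probability
$1/2$.

\medskip\noindent{\bf Discussion of the regimes.}
The criterion $v\ll1$ of \cite{TLS2} expresses that the gaps between neighbors are only slightly
deformed. Beyond it, the linear theory was expected there to give at least the right orders of
magnitude. Theorem~\ref{th:range} shows that for the bulk correlations it is exact, amplitude
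included, up to $v\sim\sqrt N$ and no further. The equivalence of (i) and (ii) proves the threshold
for the semi-circle proposed in \cite{TLS1}.

At the edge, the Airy formula of \cite{TLS2} gives correlations of order $v^2N^{-2/3}$.
Theorem~\ref{th:edge} shows that, for $\gamma=0$, it fails whenever $Nv^3\to\infty$. Instead
\be
\av{u_iu_j}\simeq\frac{v^4}{16}\av{s_i^2s_j^2}\quad(N^{-1/3}\ll v\ll1),\qquad
\av{u_iu_j}\simeq v^2\av{s_is_j}\quad(v\gg1).
\ee
The orders $v^4$ and $v^2N^{-2/3}$ match at $v\sim N^{-1/3}$. For $\gamma=0$ and
$N^{-1/3}\ll v\ll N^{1/2}$, a linear Gaussian bulk thus coexists with a nonlinear, non-Gaussian
edge.

\medskip\noindent{\bf Comparison with earlier methods.}
Several of our tools come from other problems. The parabolic equation for the difference of two
solutions of the DBM is used in \cite{BEYY}. Local energy estimates for nonlocal equations are
developed in \cite{CCV}, and for the log-gas in \cite{EY}. Bounding a nonlinear remainder by a
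Lipschitz norm times an energy is in the spirit of the modulated energy method \cite{Serfaty}. At
the edge we use the loop equation of random matrix theory, and the outliers resemble those of
spiked matrices \cite{Peche}. The convex hull of a random walk is known to describe ballistic
aggregation \cite{MMS}, whose merging rule is that of the clusters studied in \cite{TLS1} for
$g=0^+$.

\section{Derivation of the estimates for finite $N$}\label{sec:finite}

In this section $N$, $v$ and $\gamma$ are arbitrary, and the constants $C,c>0$ do not depend on
them. We will use the classical bounds (see Appendix~\ref{app:basic})
\be\label{gaps}
|\xi_i|<2,\qquad2-\xi_1\le CN^{-2/3},\qquad
\frac cN\le\xi_i-\xi_{i+1}\le\frac{C}{N^{2/3}\min(i,N-i)^{1/3}}.
\ee

\subsection{An exact equation for the displacements}

We write $(\phi,\phi')=\frac1N\sum_i\phi_i\phi'_i$, $\|\phi\|_s^s=\frac1N\sum_i|\phi_i|^s$ and
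$\|\phi\|=\|\phi\|_2$. For an interval of labels $J$, we set $\mu_J=|J|/N$, and denote by
$\bar\phi_J$ and $\osc_J\phi$ the mean and the oscillation of $\phi$ on $J$. For quantities attached
to pairs we use
\be
(\nabla\phi)_{ij}=\frac{\phi_i-\phi_j}{\xi_i-\xi_j},\qquad
[B]_J=\frac2{N^2}\sum_{i<j,\ i,j\in J}B_{ij},\qquad[B]=[B]_{\{1,\dots,N\}}.
\ee
The equilibrium condition $\xi_i=\frac2N\sum_{j\neq i}(\xi_i-\xi_j)^{-1}$ is equivalent to
\be\label{equil}
[\nabla\phi]=(\phi,\xi)\quad\text{for all }\phi,
\ee
and it implies $\cH\xi=2\xi$. Define the strain of a pair and its dissipation by
\be\label{q}
r=\nabla u>-1,\qquad
q_{ij}=\frac{r_{ij}^2}{1+r_{ij}}=\frac{(u_i-u_j)^2}{(\xi_i-\xi_j)(x_i-x_j)}\ge0.
\ee
Subtracting the equilibrium condition from \eqref{model} and symmetrizing, we obtain
\be\label{weak}
(\phi,\dot u)+(\phi,u)+\Big[\nabla\phi\,\frac r{1+r}\Big]=v(\phi,\sigma).
\ee
Since $r/(1+r)=r-q$, this can also be written
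\be\label{rem}
(\phi,\dot u)+(\cH\phi,u)=v(\phi,\sigma)+[q\,\nabla\phi].
\ee
The nonlinear term in \eqref{rem} is thus controlled by $[q]$, which is exactly the interaction term
of \eqref{weak} for $\phi=u$. We never need the strains to be small. With
$\omega(s)=\min(s^2,|s|)$, we record the elementary inequalities
\be\label{elem}
\omega(r)\le2q,\qquad\frac{|r|}{1+r}\le\sqrt q+q,\qquad|s|\le\sqrt{\omega(s)}+\omega(s).
\ee

\subsection{Bounding the dissipation}

Fix $p\in(3/2,2)$ and let $b=1-1/p\in(1/3,1/2)$. Constants may depend on $p$. We measure the noise
by
\be
A(t)=\max_I\frac{v\,|(\sigma(t),\one_I)|}{\mu_I^b},\qquad
W(t)=\int_{-\infty}^te^{(s-t)/28}A(s)^p\,ds,
\ee
where $I$ runs over intervals of labels. The ratio $A/\eps$ is the H\"older seminorm of order
$b<1/2$ of a diffusively rescaled random walk. By Khintchine's inequality and Kolmogorov's
criterion, its moments are bounded uniformly in $N$. Hence, for all $k\ge1$,
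\be\label{mom}
\av{A^k}\le C_k\eps^k,\qquad\av{W^k}\le C_k\eps^{pk}.
\ee
The next lemma, proved in Appendix~\ref{app:work}, says that such a force can do little work on an
ordered configuration.

\begin{lemma}\label{lem:work}
Suppose that $|(f,\one_I)|\le A\mu_I^b$ for all intervals $I$, and that $\xi_i+\phi_i$ is
nonincreasing in $i$.

(a) If the gaps of $\xi$ within an interval $J$ are at most $h/N$, then
\be
|(f\one_J,\phi-\bar\phi_J)|\le[\omega(\nabla\phi)]_J+C(Ah)^p\mu_J
+CA\min\{(Ah)^{p-1},\mu_J^b\}\osc_J\phi.
\ee

(b) If $\|\phi\|_\infty\le7$, then $|(f,\phi)|\le\|\phi\|^2+[\omega(\nabla\phi)]+CA^p$.
\end{lemma}

The outermost particles can be very far away, so we truncate. Let $\tilde x_i$ be the projection of
$x_i$ on $[-5,5]$, and set $\tilde u=\tilde x-\xi$, $\zeta=x-\tilde x$ and
\be
\cE=\|\tilde u\|^2+\|\zeta\|_1+[q],\qquad\Lambda=\tfrac12\|\tilde u\|^2+(\zeta,\tilde u).
\ee
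Where $\zeta_i\ne0$, $\tilde u_i$ has the sign of $\zeta_i$ and $3\le|\tilde u_i|\le7$. Therefore
\be\label{Lam}
\dot\Lambda=(\tilde u,\dot u),\qquad
\max\big\{\|\zeta\|_1,\tfrac12\|\omega(u)\|_1\big\}\le\Lambda\le7\cE.
\ee

\begin{proposition}\label{prop:energy}
For all $t$, $\ \Lambda(t)+\int_{-\infty}^te^{(s-t)/28}\cE(s)\,ds\le CW(t)$.
\end{proposition}

\begin{proof}
Both $\tilde x$ and $\zeta$ are nonincreasing in $i$. Thus $\nabla\zeta\ge0$, and
$[\nabla\zeta]\le2\|\zeta\|_1$ by \eqref{equil}. Since $\nabla\tilde u=r-\nabla\zeta$ and
$r/(1+r)<1$,
\[
\Big[\nabla\tilde u\,\frac r{1+r}\Big]\ge[q]-2\|\zeta\|_1,\qquad
(\tilde u,u)\ge\|\tilde u\|^2+3\|\zeta\|_1.
\]
Taking $\phi=\tilde u$ in \eqref{weak} gives $\dot\Lambda+\cE\le v(\sigma,\tilde u)$. Next,
$\omega(s+s')\le4\omega(s)+4|s'|$, so that
$[\omega(\nabla\tilde u)]\le8[q]+8\|\zeta\|_1$. Lemma~\ref{lem:work}(b), applied to $f=16v\sigma$,
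yields $v(\sigma,\tilde u)\le\cE/2+CA^p$. Consequently
\[
\dot\Lambda+\frac{\Lambda}{28}+\frac{\cE}4\le CA^p.
\]
We integrate from $-\infty$, using that $\Lambda$ is bounded because $|u_i|\le v$
(Appendix~\ref{app:basic}).
\end{proof}

\subsection{Comparison with the linearized dynamics}

\begin{proposition}\label{prop:weak}
For all $\phi$ and $t$, $\ |(\phi,u(t)-w(t))|\le C\|\nabla\phi\|_\infty W(t)$.
\end{proposition}

\begin{proof}
The flow $\dot\phi=-\cH\phi$ preserves the cone of nonincreasing sequences. Indeed, if $\phi$ is
nonincreasing and $\phi_i=\phi_{i+1}$, then
\[
\dot\phi_i-\dot\phi_{i+1}=\frac2N\sum_{j\ne i,i+1}
\Big(\frac1{(\xi_i-\xi_j)^2}-\frac1{(\xi_{i+1}-\xi_j)^2}\Big)(\phi_j-\phi_i)\ge0,
\]
since in each term the two factors have the same sign. For a general $\phi$, apply this to
$\|\nabla\phi\|_\infty\,\xi\pm\phi$. As $\cH\xi=2\xi$, the vector $\phi^s=e^{(s-t)\cH}\phi$
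satisfies $\|\nabla\phi^s\|_\infty\le e^{2(s-t)}\|\nabla\phi\|_\infty$ for $s\le t$. By \eqref{rem},
$\frac d{ds}(\phi^s,u-w)=[q\nabla\phi^s]$. Integrating and using
Proposition~\ref{prop:energy} proves the claim.
\end{proof}

\noindent{\bf Linear statistics.}
Let $f\in C^2(\mathbb R)$ have bounded first and second derivatives. Then
$|f(x_i)-f(\xi_i)-f'(\xi_i)u_i|\le C_f\,\omega(u_i)$, and the two propositions give
\be\label{linstat}
\frac1N\sum_if(x_i)=\frac1N\sum_if(\xi_i)+(f'(\xi),w)+O(W).
\ee
For these observables the error of the linear theory is thus $O(\eps^p)$ in every moment, for any
$p\in(3/2,2)$.

\section{Large $N$ limit in the bulk}\label{sec:bulk}

\subsection{A single particle: proof of Theorem~\ref{th:lin}}

Proposition~\ref{prop:weak} controls averages over many particles. To reach a single particle, we
show that only a small part of the dissipation takes place near it. Constants may now depend on
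$\kappa$. We set
\be
p=2-\tfrac1{300},\qquad\bar\eps=\eps^{1-1/300},\qquad\ell=\eps^{1/5},
\ee
so that $\av{W^2}\le C\ell^{10}\bar\eps^2$. If $N\le1/\ell$, Proposition~\ref{prop:weak} with
$\phi=N\one_{\{i\}}$ gives $|u_i-w_i|\le C\ell^{-2}W$, which implies \eqref{main}. We therefore
assume $N>1/\ell$, and take $\eps_0$ small.

Let $B$ be the set of labels in $[\kappa N/2,(1-\kappa/2)N]$, and $u_*=\max_{j\in B}|u_j|$. By
\eqref{gaps}, the gaps of $\xi$ are of order $1/N$ within distance $\kappa N/4$ of $B$. If $u_j=a>0$
with $j\in B$, the ordering of the particles gives $u_{j-k}\ge a/2$ for $0\le k\le c\min(a,1)N$.
The case $u_j<0$ is symmetric. By \eqref{Lam}, $\Lambda\ge c\min(u_*^3,u_*)$, that is,
$u_*\le C(\Lambda^{1/3}+\Lambda)$.

Proposition~\ref{prop:energy} bounds both $\sup_{[-1,0]}\Lambda$ and $\int_{-1}^0[q]\,dt$ by
$CW(0)$. Stationarity and \eqref{mom} then give
\be\label{basic}
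\av{[q]+A^p}\le C\bar\eps^2,\qquad
\av{u_*([q]+A^p)}\le C\eps^{4p/3}\le C\ell^2\bar\eps^2.
\ee
Let $n=\lceil\ell N\rceil$, $J_0=[i-n,i+n]$ and $J=[i-2n,i+2n]$. The interval $[i-3n,i+3n]$ is
contained in $B$.

\medskip\noindent{\bf Mean square on a window.}
We first prove
\be\label{step1}
\av{\Omega^2}\le C\ell\bar\eps^2,\qquad\text{where}\quad
\Omega^2=\frac1{|J|}\sum_{j\in J}(u_j-w_i)^2.
\ee
Let $m=\lceil\ell^2N\rceil$ and $(P\phi)_j=m^{-2}\sum_k(m-|j-k|)_+\phi_k$. We decompose
\[
u_j-w_i=(u-Pu)_j+(P(u-w))_j+\big((Pw)_j-w_i\big).
\]
For $j\in J$ and $0<|j-k|<m$, Eq.~\eqref{q} gives $(u_j-u_k)^2\le C\ell^2(\ell^2+u_*)q_{jk}$. By
Jensen's inequality, the mean square over $J$ of the first term is at most
$C\ell^{-1}(\ell^2+u_*)[q]$. The second term is at most $C\ell^{-4}W$ in modulus, by
Proposition~\ref{prop:weak}. The third has second moment at most $C\ell\eps^2$, by the bound
\eqref{holder} of Appendix~\ref{app:linear}. Together with \eqref{basic}, this proves \eqref{step1}.

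\medskip\noindent{\bf Local dissipation.}
Next we prove
\be\label{step2}
\av{[q]_{J_0}}\le C\sqrt\ell\,\bar\eps^2.
\ee
Let $\chi_j=\min\{1,(2-|j-i|/n)_+\}$, $\bar u_\chi=(\chi,u)/(\chi,1)$ and $V=u-\bar u_\chi$. Note
that $|\bar u_\chi-w_i|\le C\Omega$, and that $|V|\le2u_*$ on $J$. Take $\phi=\chi V$ in
\eqref{weak}. Since $(\chi,V)=0$, the first term equals $\frac12\frac d{dt}(\chi,V^2)$, which has
zero mean. The second equals $(\chi,V^2)\ge0$. Hence
\be\label{cacc}
\Big\langle\Big[\nabla(\chi V)\frac r{1+r}\Big]\Big\rangle\le\av{(f,V)},\qquad f=v\chi\sigma.
\ee

Name the two labels of each pair $j,k$ in such a way that $\chi_j\ge\chi_k$. Then
$\nabla(\chi V)=\chi_kr+V_j\nabla\chi$, and $j\in J$ whenever $\nabla\chi\ne0$. The part $\chi_kr$
contributes at least $[q]_{J_0}$ to the bracket in \eqref{cacc}. For the other part,
$|(\nabla\chi)_{jk}|\le CN/\max(n,|j-k|)$, so that $\sum_k(\nabla\chi)_{jk}^2\le CN^2/n$ and
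$[V_j^2(\nabla\chi)^2]\le C\Omega^2$. By \eqref{elem} and the Cauchy--Schwarz inequality, its
contribution has modulus at most
\be\label{err1}
C\Omega\sqrt{[q]}+C\ell^{-1}u_*[q].
\ee

The sets $\{\chi>a\}$ are intervals, so $|(f,\one_I)|\le A\mu_I^b$ for all $I$. We apply
Lemma~\ref{lem:work}(a) to $f/\sqrt\ell$ and $\phi=u$, with $h=C$. Since
$|\bar u_J-\bar u_\chi|\le C\Omega$, we get
\be\label{err2}
|(f,V)|\le2\sqrt\ell\,[q]+C\ell^{-1/2}A^p(\ell+u_*)+CA\Omega.
\ee
By \eqref{mom}, \eqref{basic} and \eqref{step1}, both \eqref{err1} and \eqref{err2} have mean at
most $C\sqrt\ell\,\bar\eps^2$. This proves \eqref{step2}.

\medskip\noindent{\bf From the window to the particle.}
Put $\rho=\sqrt{[q]_{J_0}}+\eps^2$. Starting from $[i-n,i]$, repeatedly halve the current interval
and keep the half containing $i$. Stop at the first interval $I_*$ which is a singleton or satisfies
$\mu_{I_*}\le\rho$. There are at most $C\log(1/\eps)$ steps. By the inequality \eqref{haar} of
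Appendix~\ref{app:work}, each step changes the mean of $u$ by at most $C\rho$. The initial mean is
within $C\Omega$ of $w_i$.

Since $i$ is the largest label of $I_*$, we have $x_i\le\bar x_{I_*}$, and so
$u_i\le\bar u_{I_*}+C\rho$. Starting from $[i,i+n]$ gives the matching lower bound. Thus
\be
|u_i-w_i|\le C\Omega+C\rho\log(1/\eps).
\ee
By \eqref{step1} and \eqref{step2}, the second moment of the right side is at most
$C\eps^{2+1/10-1/150}\log^2(1/\eps)\le C\eps^{2+1/11}$. \hfill$\square$

\subsection{The range of validity: proof of Theorem~\ref{th:range}}

Assume (i). Since $\av{\|w\|^2}\le\eps^2\sum_kk^{-2}$ by \eqref{wcov}, Eq.~\eqref{linstat} gives
(ii). Appendix~\ref{app:linear} proves (iii) and the Gaussian limit with $w$ in place of $u$.
Theorem~\ref{th:lin} transfers both statements to $u$.

Conversely, suppose that $\eps\ge\eps_1>0$ along a subsequence, to which we restrict. Constants may
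now depend on $\eps_1$ and $\gamma$. Let $X=x/\eps$. We show that the outer part of the bulk moves
further than either (ii) or (iii) allows.

\medskip\noindent{\bf An integrability bound.}
Let $f(X)=X/\sqrt{1+|X|}$ and $Y=(X,f(X))$. One has $0<f'\le1$ and $\|f(X)\|_3^3\le Y$. The sequence
$f(X_i)$ is monotone, so its upper and lower level sets are intervals. Since $b>1/3$,
\[
v|(\sigma,f(X))|\le2A\int_0^\infty\min(1,Y/a^3)^b\,da\le CAY^{1/3}.
\]
Multiply \eqref{model} by $f(X_i)/(N\eps)$, sum over $i$ and average. The left side is a total time
derivative, and the symmetrized interaction term is at most $\eps^{-2}$. Hence
$\av Y\le\eps^{-2}+C\av{(A/\eps)Y^{1/3}}$. By H\"older's inequality $\av Y\le C$, and so
$\av{\|X\|_{3/2}^{3/2}}\le C$. By monotonicity in the label,
\be\label{UI}
\big\langle(X_{\lceil aN\rceil})_+^{3/2}\big\rangle^{2/3}\le Ca^{-2/3},\qquad0<a<1.
\ee

\medskip\noindent{\bf The contradiction.}
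The total interaction force on the first $k$ particles is nonnegative. Therefore
\[
\sum_{i\le k}x_i(0)\ge v\sum_{i\le k}\int_{-\infty}^0e^s\sigma_i(s)\,ds.
\]
The integrals are independent, bounded and centered, with variance $1/(1+2\gamma)$. The central
limit theorem gives, for $0<\alpha<1/2$,
\be\label{lower}
\liminf_N\int_0^\alpha\av{(X_{\lceil aN\rceil})_+}\,da\ge\sqrt{\frac{\alpha}{2\pi(1+2\gamma)}}.
\ee

If (ii) holds, then $\mathbb P(x_{\lceil aN\rceil}>2)\to0$. By \eqref{UI}, the upper limit of the
integrand is at most $2/\eps_1$. If (iii) holds, we use $\xi_{\lceil aN\rceil}/2\to\cos\theta$,
where $\pi a=\theta-\sin\theta\cos\theta\le C\theta^3$. Since $c_k(0)\le k^{-2}$,
Eq.~\eqref{bridge} gives $\mathcal C_b^\gamma(\cos\theta,\cos\theta,0)\le Ca^{-1/3}$. The upper
limit of the integrand is then at most $2/\eps_1+Ca^{-1/6}$.

In both cases, Fatou's lemma with the integrable majorant \eqref{UI} bounds the left side of
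\eqref{lower} by $C\alpha^{5/6}$. This is impossible for small $\alpha$. \hfill$\square$

\section{Large $N$ limit at the edge}\label{sec:edge}

We now take $\gamma=0$ and prove Theorem~\ref{th:edge}. The positions solve
\be\label{static}
x_i-\frac2N\sum_{j\ne i}\frac1{x_i-x_j}=v\sigma_i.
\ee
Let $n(y)=\#\{i:x_i>y\}$ and $Z=\sup_{k\ge1}|S_k|/k^{3/5}\ge1$. By Hoeffding's inequality, $Z$ has
finite moments of all orders. Let $\psi(y)=\sqrt{y^2-4}$ for $y\ge2$, and $\psi(y)=0$ otherwise. For
$y\ge2$, this is the net restoring force exerted by the trap and the semi-circle.

We introduce a length scale $L$ and a force scale $F$, and consider two kinds of sequences of
systems.
\begin{enumerate}
\item[(I)] The signs are arbitrary and may depend on $N$. The scale $L\ge\max(x_1-2,v^2)$ is
bounded, $M=NL^{3/2}\to\infty$, and $Z\le M^{1/10}$. We set $F=\sqrt L$.
\item[(II)] One has $v\to\infty$, and $A/\eps\le N^{1/10}$ for large $N$ (with, say, $p=7/4$). We
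set $L=F=v$.
\end{enumerate}
The condition on $A/\eps$ holds almost surely, by \eqref{mom} and the Borel--Cantelli lemma. In both
cases $x_1\le2+L$ and $NLF\to\infty$.

\medskip\noindent{\bf The force on an outlier.}

\begin{lemma}\label{lem:force}
In both cases, fix $0<\delta<1/2$ and let $m=n(2+\delta L)$. Then $m\log(m+2)=o(NLF)$, and
\be\label{force}
\Psi_m(y):=y-\frac2N\sum_{j>m}\frac1{y-x_j}=\psi(y)+o(F)
\ee
uniformly for $2+2\delta L\le y\le2+L$. In case (I) with $L\le1$, one also has $x_i>2-2L$ for fixed
$i$ and large $N$.
\end{lemma}

\begin{proof}
In case (II), both $\Psi_m(y)$ and $\psi(y)$ equal $y+O(1)$, which gives \eqref{force}. If
$v>\log N$, the bound $m\le N$ is enough. Otherwise \eqref{Lam} and Proposition~\ref{prop:energy}
give $m\le n(6)\le N\|\zeta\|_1\le CNA^p\le\sqrt N$ for large $N$.

Consider case (I), and let $\Psi(z)=z-\frac2N\sum_j(z-x_j)^{-1}$. Multiplying \eqref{static} by
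$1/(N(z-x_i))$ and summing gives the loop equation
\be\label{loop}
\Psi(z)^2=z^2-4+4R(z),\qquad
R(z)=\frac1{N^2}\sum_j\frac1{(z-x_j)^2}-\frac vN\int_{-\infty}^{2+L}\frac{S_{n(y)}}{(z-y)^2}\,dy.
\ee
Here we used $(z-x)^{-1}=\int_{-\infty}^x(z-y)^{-2}dy$. Define the finite number
$K=\sup_{t\ge L}n(2-t)/(Nt^{3/2})$. For $t\ge L$ one has $n(y)\le KN(t+|2-y|)^{3/2}$ and
\be\label{sum2}
\frac1N\sum_j(t+|2-x_j|)^{-2}\le CKt^{-1/2}.
\ee
Let $0<\eta\le1$. Suppose that $|z-2|\le4t$ and that $z$ is at distance at least $\eta t$ from
$(-\infty,2+L]$. Then $|z-y|\ge\eta(t+|2-y|)/6$ for $y\le2+L$. Using $|S_k|\le Zk^{3/5}$ and
$v\le\sqrt t$, we get
\be\label{R}
|R(z)|\le\frac{Ct}{\eta^2}\Big(\frac K{Nt^{3/2}}+\frac{ZK^{3/5}}{(Nt^{3/2})^{2/5}}\Big)
\le\frac{C(1+K)\,t}{\eta^2M^{3/10}}.
\ee

\emph{Bound on $K$.} For $L\le t\le1$, the definition of $\Psi$ and
Eqs.~\eqref{loop}, \eqref{R} give
\[
\frac{n(2-t)}{6Nt}\le\Psi(2+3t)-\Psi(2+2t)\le C\sqrt{(1+K)t}.
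\]
For $t\ge1$ one has $n(2-t)\le Nt^{3/2}$. Hence $K\le C\sqrt{1+K}$, and $K$ is bounded.

\emph{Bound on $m$.} From now on $t=L$ and $z=E+\mathrm i\eta L$. Note that
\be\label{imPsi}
\im\Psi(z)=\eta L+\frac2N\sum_j\frac{\eta L}{(E-x_j)^2+\eta^2L^2}>0.
\ee
Choose $\eta=M^{-1/10}$ and $E\in[2+\delta L,2+2L]$. Then $\Psi(z)^2=E^2-4+O(\eta L)$, with
$E^2-4\ge4\delta L$. It follows that $\im\Psi(z)\le C_\delta\eta\sqrt L$. Integrate \eqref{imPsi}
over this range of $E$. Each particle $j\le m$ contributes at least $\pi/(2N)$, so
$m\le C_\delta M^{9/10}$. This is the required bound, since $NLF=M$.

\emph{Proof of \eqref{force}.} Now keep $\eta$ fixed, and let $E\ge1$ with $|E-2|\le L$. The root
$\sqrt{z^2-4}$ lying in the upper half-plane has imaginary part at least $c\eta\sqrt L$. Thus
\eqref{loop}, \eqref{R} and \eqref{imPsi} imply, uniformly in $E$,
\be\label{branch}
\Psi(z)=\sqrt{z^2-4}+o(\sqrt L).
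\ee
Moreover $|\Psi_m(z)-\Psi(z)|\le2m/(N\eta L)=o(\sqrt L)$. By \eqref{sum2},
$|\Psi_m'|\le C_\delta/\sqrt L$ on $\operatorname{Re}z\ge2+2\delta L$. Moving from
$y+\mathrm i\eta L$ to $y$, we obtain $|\Psi_m(y)-\psi(y)|\le C_\delta\eta\sqrt L+o(\sqrt L)$.
As $\eta$ is arbitrary, \eqref{force} follows.

\emph{Lower bound on $x_i$.} Take $E=2-L$. By \eqref{branch}, $\im\Psi(z)\ge\sqrt L$ for large $N$.
If $x_i\le2-2L$, then \eqref{imPsi} and \eqref{sum2} give
$\im\Psi(z)\le(C\eta+2i/(\eta M))\sqrt L$. This is a contradiction for small fixed $\eta$ and large
$N$.
\end{proof}

\noindent{\bf Force balance for the first $k$ particles.}

\begin{lemma}\label{lem:balance}
In both cases (I) and (II), the following hold.

(a) For fixed $k$, $\ \sum_{i\le k}\psi(x_i)\ge vS_k-o(F)$.

(b) Fix $c>0$. In any sequence of intervals of length at least $cL$ contained in $[2+cL,\infty)$,
one can choose points $y$ such that $k=n(y)$ satisfies $\sum_{i\le k}\psi(x_i)=vS_k+k\,o(F)$.
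\end{lemma}

\begin{proof}
Summing \eqref{static} over $i\le k$ cancels the internal forces:
\be\label{sumk}
\sum_{i\le k}\Big(x_i-\frac2N\sum_{j>k}\frac1{x_i-x_j}\Big)=vS_k.
\ee
(a) Each summand can only increase if we replace $x_i$ by $x_i'=\max(x_i,2+2\delta L)$ and drop the
terms with $j\le m$. The result differs from $\Psi_m(x_i')$ by at most $2k/(N\delta L)=o(F)$. We
apply \eqref{force}, use $\psi(x_i')\le\psi(x_i)+C\sqrt\delta F$, and let $\delta\to0$.

(b) Fix $\delta<\min(c,1)/2$. From a subinterval of length $cL$, remove the points within distance
$cL/(4m+4)$ of $x_1,\dots,x_m$. At least half of it remains. Averaging over this set, we find $y$
such that $\sum_{j\le m}|y-x_j|^{-1}\le Cm\log(m+2)/L$. Then $k=n(y)\le m$, and for $i\le k$,
\[
0\le\frac2N\sum_{k<j\le m}\frac1{x_i-x_j}\le\frac{Cm\log(m+2)}{NL}=o(F).
\]
Inserting this bound and \eqref{force} in \eqref{sumk} proves the claim.
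\end{proof}

In case (I), apply (b) to the interval $[2+L/2,2+3L/4]$. Since $\psi(2+L/2)\ge\sqrt{2L}$ and
$vS_k\le k\sqrt L$, we must have $k=0$ for large $N$. Thus
\be\label{top}
x_1\le2+3L/4\quad\text{for large $N$, in case (I).}
\ee

\medskip\noindent{\bf Identification of the limit.}
Fix signs such that $Z<\infty$, $\sup_kS_k=\infty$ and $A/\eps\le N^{1/10}$ for large $N$. This
event has probability one. Passing to subsequences, we may assume that $v$ is bounded or tends to
infinity. If it is bounded, case (I) applies with $L=\max(x_1-2,v^2)$, and \eqref{top} forces
$L=v^2$ for large $N$. Otherwise case (II) applies. In both situations $F=v$, and $\psi(x_i)/v$ is
bounded.

Along a further subsequence, $\psi(x_i)/v\to a_i$ for every $i$, with $a_1\ge a_2\ge\dots\ge0$. The
sequence $\Sigma_k=a_1+\dots+a_k$ is concave, and $\Sigma_k\ge S_k$ by
Lemma~\ref{lem:balance}(a).

Given $0<\alpha<\alpha'$, apply Lemma~\ref{lem:balance}(b) to the intervals
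$\{y:\alpha\le\psi(y)/v\le\alpha'\}$. The resulting $k$ satisfies $\alpha k/2\le Zk^{3/5}$ for large
$N$, so it is bounded, and constant along a subsequence. For this value of $k$,
\[
\Sigma_k=S_k,\qquad a_{k+1}\le\alpha',\qquad a_k\ge\alpha\ \text{ if }k\ge1.
\]
Taking $\alpha'$ small shows that $a_i\to0$. Taking $a_{j+1}<\alpha<\alpha'<a_j$ shows that
$\Sigma_j=S_j$ at every corner $j$ of $\Sigma$.

Thus $\Sigma$ touches $S$ at $0$ and at its corners, is affine between them, and is constant after
the last of these points if there is one. Any concave majorant of $S$ is nondecreasing, because
$S_k=o(k)$, and hence lies above $\Sigma$. Therefore $\Sigma$ is the least concave majorant, and
$a_i=s_i$. Since $s_i>0$, we conclude that $x_i=\sqrt{4+v^2(s_i+o(1))^2}$. Finally
$2-\xi_i=O(N^{-2/3})=o(\min(v,v^2))$, which gives \eqref{edge} almost surely.

\medskip\noindent{\bf Convergence of moments.}
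Since $0\le d_i\le\min(v,v^2)$, it suffices by dominated convergence to show that, for large $N$ and
all signs,
\be\label{dom}
|u_i|\le3\min(v,v^2)Z^7.
\ee
If $v^2Z^7\ge1$, this follows from $|u_i|\le v$. Otherwise take $L=\max(x_1-2,v^2Z^7)\le1$. Then
$M\ge Nv^3Z^{21/2}$, so case (I) applies along any sequence of such signs. By \eqref{top}
$L=v^2Z^7$, and by Lemma~\ref{lem:force} $|x_i-2|\le2L$, for large $N$. Hence there is no sequence
of counterexamples to \eqref{dom}.

The last statement of Theorem~\ref{th:edge} follows from the $L^2$ convergence, because
$d_i\ge c\min(v,v^2)s_i^2$. \hfill$\square$

\section{Conclusion}

At any fixed tumbling rate, the semi-circle law and the bulk scaling form of the active DBM hold
exactly when $v_0^2/(g\lambda)\ll N$. The mechanism is that the nonlinear term is bounded by the
dissipation, while the ordering of the particles limits the work done by the noise. For $\gamma=0$
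and $v_0^2/(g\lambda)\gg N^{-2/3}$, the edge is nonlinear and is described by the concave majorant
of a random walk.

The exponent $1/11$ in \eqref{main} has not been optimized. We have not treated the edge for
$\gamma>0$ or for bounded $Nv^3$, nor the Calogero--Moser model also studied in \cite{TLS2}. It
would be interesting to describe the two crossovers, at $v\sim N^{-1/3}$ and $v\sim N^{1/2}$.

\appendix

\section{The stationary state and the Hermite zeros}\label{app:basic}

Start \eqref{model} from $x=\xi$ at a time $t_0$. The displacements obey
\[
\dot u_i=-u_i-\frac2N\sum_{j\ne i}\frac{u_i-u_j}{(\xi_i-\xi_j)(x_i-x_j)}+v\sigma_i,
\]
so the maximum principle gives $|u_i|\le v$. The drift in \eqref{model} is minus the gradient of a
potential whose Hessian is at least the identity on the convex set $x_1>\dots>x_N$. Two solutions
with the same noise therefore approach each other at least as fast as $e^{-t}$.

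For the same reason, the Euclidean norm of $\dot x$ decays at least as fast as $e^{-t}$ between
flips. It is thus at most $v\sqrt N+2v\sum_{\tau\le t}e^{\tau-t}$, where $\tau$ runs over the flip
times. Summing the first $k$ equations then bounds $1/(x_k-x_{k+1})$, locally uniformly in $t$ and
uniformly in $t_0$. There are no collisions, and the limit $t_0\to-\infty$ is a stationary solution
which attracts all others. It satisfies $|u_i|\le v$, and is constant in time if $\gamma=0$.

The bound $|y_i|<\sqrt{2N}$ and the Airy asymptotics of the largest zeros are classical
\cite{Szego}. They give the first two bounds in \eqref{gaps}, and the upper bound on the first gap.
The function $h=e^{-y^2/2}H_N$ solves $h''+(a^2-y^2)h=0$ with $a^2=2N+1$. Sturm's comparison theorem
gives $y_i-y_{i+1}\ge\pi/a$ and, for $2\le i\le N/2$,
\[
y_i-y_{i+1}\le\frac\pi{\sqrt{a^2-y_i^2}},\qquad
\frac{(i-1)\pi}{\sqrt{a^2-y_i^2}}\le y_1-y_i\le\frac{a^2-y_i^2}a.
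\]
Hence $y_i-y_{i+1}\le C(ia)^{-1/3}$, and \eqref{gaps} follows by symmetry.

\section{The linearized dynamics}\label{app:linear}

The spectrum of $\cH$ is known \cite{Ahmed}; a proof is recalled in \cite{TLS2}. The eigenvalues are
$k=1,\dots,N$. The corresponding eigenvectors, orthonormal for $(\cdot,\cdot)$, are
$(Q_{k-1}(\xi_i))_i$, where
\be
xQ_k=\beta_{k+1}Q_{k+1}+\beta_kQ_{k-1},\qquad\beta_k=\sqrt{1-k/N},\qquad Q_{-1}=0,\quad Q_0=1.
\ee
These are the dual Hermite polynomials of \cite{AHV,GK}. From \eqref{w} and
$\av{\sigma_i(t)\sigma_j(0)}=\delta_{ij}e^{-2\gamma|t|}$,
\be\label{wcov}
\av{w_i(t)w_j(0)}=\eps^2\sum_{k=1}^Nc_k(t)Q_{k-1}(\xi_i)Q_{k-1}(\xi_j),\qquad0\le c_k(t)\le k^{-2}.
\ee

Fix $\delta>0$ and let $|x|\le2-\delta$. For $k\le c_\delta N$, the quantity
$G_k=\beta_k(Q_k^2+Q_{k-1}^2)-xQ_kQ_{k-1}$ is comparable to $Q_k^2+Q_{k-1}^2$. The recursion would
conserve it if $\beta_{k+1}=\beta_k$. Since $|\beta_{k+1}-\beta_k|\le C/N$, we get
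$G_{k+1}\le(1+C_\delta/N)G_k$, and so $|Q_k(x)|\le C_\delta$. Bernstein's inequality then gives
$|Q_k'(x)|\le C_\delta k$ for $|x|\le2-2\delta$. For the remaining modes, orthonormality gives
$\sum_kQ_{k-1}(\xi_i)^2=N$, whence
\[
\sum_{k>c_\delta N}k^{-2}Q_{k-1}(\xi_i)^2\le C_\delta/N.
\]
It follows that, for $i\ne j$ in the set $B$ of Section~\ref{sec:bulk},
\be\label{holder}
\av{(w_i-w_j)^2}\le C\eps^2\Big(\frac1N+\sum_{k\geq 1}\min\{k^{-2},(\xi_i-\xi_j)^2\}\Big)
\le C\eps^2\frac{|i-j|}N.
\ee

The same bounds show that, in the bulk, the modes $k>k_0$ contribute at most $C/k_0+C/N$ to the
variance of $w_i/\eps$. For fixed $k$, $Q_k(2x)\to U_k(x)$ uniformly on $[-1,1]$. Hence
\eqref{wcov}, divided by $\eps^2$, converges to \eqref{Cb}. The modes $k\le k_0$ contribute to
$w_i(t)/\eps$ the term
\[
\frac1{\sqrt N}\sum_{j=1}^N\ \sum_{k\le k_0}Q_{k-1}(\xi_i)Q_{k-1}(\xi_j)
\int_{-\infty}^te^{-k(t-s)}\sigma_j(s)\,ds.
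\]
The summands are independent for different $j$, centered and uniformly bounded. Lindeberg's theorem,
followed by $k_0\to\infty$, gives the joint Gaussian limit.

\section{Proof of Lemma~\ref{lem:work}}\label{app:work}

\noindent{\bf Part (a).}
Split $J$ recursively into halves, whose sizes differ by at most one, down to singletons. For an
interval $I$ split into $I'$ and $I''$, set
\[
\Delta_I=|\bar\phi_{I'}-\bar\phi_{I''}|,\qquad
D_I=\frac2{N^2}\sum_{i\in I',\,j\in I''}\omega\big((\nabla\phi)_{ij}\big).
\]
Each pair is separated exactly once, so $\sum_ID_I=D:=[\omega(\nabla\phi)]_J$. The quantity
$\Delta_I$ is at most $h\mu_I$ times the mean of $|\nabla\phi|$ over $I'\times I''$. By
\eqref{elem}, Jensen's inequality and $2\mu_{I'}\mu_{I''}\ge\frac49\mu_I^2$,
\be\label{haar}
\Delta_I\le3h\Big(\sqrt{D_I}+\frac{D_I}{\mu_I}\Big).
\ee
Writing $\phi-\bar\phi_J$ as a telescoping sum of differences of means gives
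\[
|(f\one_J,\phi-\bar\phi_J)|\le A\sum_I\mu_I^b\Delta_I.
\]
The intervals split at generation $k$ are disjoint, and their $\mu_I$ is comparable to
$2^{-k}\mu_J$. Let $\eta=(6Ah)^p$, so that $\eta^{b-1}=1/(6Ah)$.

For the intervals with $\mu_I>\eta$, one has $\sum\mu_I^{2b}\le C\mu_J\eta^{2b-1}$. By \eqref{haar}
and the Cauchy--Schwarz inequality, they contribute at most
\[
CAh\sqrt{\mu_J\eta^{2b-1}D}+3Ah\,\eta^{b-1}D\le D+C(Ah)^p\mu_J.
\]

For the other intervals we use the ordering. One has
$\Delta_I\le\osc_I(\xi+\phi)+\osc_I\xi$, and both sequences are monotone. The sum of $\Delta_I$ over
one generation is thus at most $\osc_J\phi+2h\mu_J$. Summing a geometric series, the intervals with
$\mu_I\le\eta$ contribute at most
\[
CA\min(\eta,\mu_J)^b\,(\osc_J\phi+h\mu_J).
\]
Since $pb=p-1$, this proves (a).

\medskip\noindent{\bf Part (b).}
Partition the labels $i\le\lceil N/2\rceil$ into the shells $2^k\le i<2^{k+1}$, the last one
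possibly incomplete. The other labels are treated in the same way, starting from $i=N$. On a shell
$J$, put $\alpha=2^k/N$. Then $\mu_J\le\alpha$, and we can take $h=C\alpha^{-1/3}$ by \eqref{gaps}.

For $i\in J$, compare $\xi_i+\phi_i$ with the means of $\xi+\phi$ on $[1,i]$ and on $[i,2i-1]$. With
$\|\phi\|_\infty\le7$, this gives
\[
|\phi_i|\le C\alpha^{2/3}+C\min(1,\alpha^{-1/2}\|\phi\|).
\]
Let $\Theta(\alpha)=\alpha^b\min(1,\alpha^{-1/2}\|\phi\|)\le\|\phi\|^{2b}$. By the Cauchy--Schwarz
inequality, $|(f,\one_J)\bar\phi_J|\le CA\Theta(\mu_J)$. Part (a) now yields
\[
|(f\one_J,\phi)|\le[\omega(\nabla\phi)]_J+CA^p\alpha^{1-p/3}
+CA\big(\Theta(\alpha)+\Theta(\mu_J)\big).
\]
We have $\mu_J=\alpha$ except for at most two shells. The sum of $\Theta$ over dyadic values is at
most $C\|\phi\|^{2b}$, because $0<b<1/2$. Hence
\[
|(f,\phi)|\le[\omega(\nabla\phi)]+CA^p+CA\|\phi\|^{2b}.
\]
By Young's inequality the last term is at most $\|\phi\|^2+CA^p$. \hfill$\square$

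\end{document}
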